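# ON THE WORST-CASE COMPLEXITY OF NEWTON'S METHOD FOR THE FERMAT-WEBER LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Görner and Kanzow showed that Newton's method with an Armijo line search solves the Euclidean Fermat-Weber problem when it starts at a point that is better than every anchor. We bound its number of iterations in exact arithmetic. If the start improves on the best anchor by the relative margin $1/\kappa$, then $O(\kappa^{1/3}\log^2(2\kappa)+\log\log(1/\varepsilon))$ iterations give relative error $\varepsilon$, for all anchors and weights and in every dimension. The exponent $1/3$ is optimal. For $m$ anchors of equal weight, $\kappa^{1/3}$ can be replaced by $\sqrt m\log m$. For general weights the method is not polynomial: with six anchors in the plane, the error can stay above 3% for exponentially many iterations. Comparing each Newton step with a Weiszfeld step gives a polynomial iteration bound for all weights.

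**Key Words:** Fermat-Weber location problem, geometric median, Newton method, Armijo rule, iteration complexity, Weiszfeld method

## 1 Introduction

Given distinct anchors $a_1,\dots,a_m\in\mathbb R^n$, $m\ge3$, and weights $\omega_i>0$, the *Fermat-Weber problem* is

$$\min_x\ f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|.\tag{1}$$

For equal weights, its solution is the geometric median. Let $f^*$ be the optimal value and $f_A:=\min_if(a_i)$. We call $x^0$ *admissible* if $f(x^0)<f_A$. Unless an anchor solves (1), an explicit formula gives such a point, and $f$ is smooth on the corresponding level set. Görner and Kanzow [5] concluded that the unmodified Newton method with the Armijo rule converges from there, eventually at a quadratic rate. Their random test problems took about two or three iterations.

That analysis uses compactness, so it leaves open how long one may have to wait for quadratic convergence. The general theory does not answer this question. Newton's method with a line search can fail on smooth functions [7, 11], and Newton's method can be as slow as steepest descent on nonconvex ones [3]. Global rates are known under assumptions such as a stable Hessian [9], which do not hold for (1) with data-independent constants.

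The known polynomial bounds for (1) concern other algorithms. The interior-point method of Xue and Ye [13] takes $O(\sqrt m)$ iterations times a logarithmic factor. Cohen, Lee, Miller, Pachocki and Sidford [4] reach nearly linear running time with a special path-following method. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for Newton's method itself.

We prove both, and the weights decide which one applies. Put $W:=\sum_i\omega_i$ and

$$\kappa:=\frac{f(x^0)}{f_A-f(x^0)},\qquad \chi:=\frac{W}{\min_i\omega_i}.$$

Both numbers are available before the first iteration. For fixed Armijo parameters and exact arithmetic, the results are as follows.

1. From every admissible start, Newton's method reaches $f(x^k)\le(1+\varepsilon)f^*$ within
$$O\Big(\min\big\{\kappa^{1/3},\sqrt\chi\log\chi\big\}\log^2(2\kappa)+\log\log(1/\varepsilon)\Big)$$
iterations (Theorem 3.7). For equal weights we have $\chi=m$, so the method matches the iteration bound of [13] up to logarithmic factors, without a barrier or any smoothing.
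2. The exponent $1/3$ is attained with five anchors in the plane and the starting point of [5]. With six anchors, the number of iterations for a fixed accuracy can be exponential in the input length (Theorem 4.1).
3. If each step takes the better of the Newton point and the Weiszfeld point, the minimum above can be replaced by $\min\{m,\chi^{1/4}\}$. This gives a polynomial bound for all weights. Combinations of the two methods go back to Katz [10], see also [8].

The difficulty is that a single Newton step may achieve almost nothing. We therefore count the poor steps. Each of them forces a certain weight of anchors to lie near the iterate, and monotonicity of the gradient limits the total of these weights. Our splitting into one flat direction and its complement follows an observation in [4], and the dual vectors in Lemma 3.5 are familiar from primal-dual methods [1].

Section 2 collects some inequalities, Section 3 proves the upper bounds, and Section 4 constructs the slow instances. Section 5 lists what remains open.

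Notation: $\|\cdot\|$ is the Euclidean norm, and logarithms are binary. We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$ with a constant $C$ that depends only on the Armijo parameters. To form *dyadic classes* with respect to some positive quantities means to group objects by the intervals $[2^j,2^{j+1})$ that contain these quantities.

## 2 Preliminaries

For a point $x$ that is not an anchor, let

$$r_i:=\|x-a_i\|,\quad u_i:=\frac{x-a_i}{r_i},\quad P_i:=I-u_iu_i^T,\quad r:=\min_ir_i,\quad L:=\sum_i\frac{\omega_i}{r_i}.$$

The gradient is $g=\sum_i\omega_iu_i$, and the Hessian is $H=\sum_i(\omega_i/r_i)P_i\preceq LI$. Primed symbols refer to a second such point $x'$. We write $\omega(x,b)$ for the total weight of the anchors at distance at most $b$ from $x$. Finally, let $\delta:=f_A-f(x)$, $\Delta:=f(x)-f^*$, and

$$D(y,x):=f(y)-f(x)-g^T(y-x)=\sum_i\omega_i\big(\|y-a_i\|-u_i^T(y-a_i)\big).\tag{2}$$

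The first result collects standard facts, cf. [2].

**Proposition 2.1.**

*(a) $W\|x-y\|\le f(x)+f(y)$ for all $x,y$, and $f_A\le2f^*$.*

*(b) For all $y$,*
$$\sum_i\frac{\omega_i\|P_i(y-x)\|^2}{2(r_i+\|y-x\|)}\le D(y,x)\le\frac L2\|y-x\|^2.$$
*In particular, the Weiszfeld point $x-g/L$ lowers $f$ by at least $\|g\|^2/(2L)$.*

*(c) $D(x',x)=\frac12\sum_i\omega_ir_i'\|u_i-u_i'\|^2$, and hence*
$$(g-g')^T(x-x')=\tfrac12\sum_i\omega_i(r_i+r_i')\|u_i-u_i'\|^2.$$

*(d) On the ball of radius $b$ about $x$, the function $f$ has the Lipschitz constant $\|g\|+2Lb$.*

*Proof.* The triangle inequality gives the first claim in (a), as well as $\sum_j\omega_jf(a_j)\le2Wf^*$. For (b), put $v=y-a_i$ and note that $P_iv=P_i(y-x)$. Then use $\|P_iv\|^2\le2\|v\|(\|v\|-u_i^Tv)$ and $2r_i\|v\|\le r_i^2+\|v\|^2$. Part (c) restates (2), and (d) follows from $\|u_i-u_i'\|\le2\|x-x'\|/r_i$. □

Rescaling the weights or the space does not affect $\kappa$, $\chi$ or the relative errors of the methods below. Until the end of Theorem 3.7, we therefore assume $W=1$ and $f(x^0)=1$, with $x^0$ admissible. Then $f$ is 1-Lipschitz and $f^*\ge1/2$. The level set $\mathcal L:=\{f\le1\}$ has diameter at most 2, and

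$$1/\kappa\le\delta\le r\le1,\qquad L\le\kappa\qquad\text{on }\mathcal L.\tag{3}$$

Given a unit vector $e$, let $h_i:=r_i\|P_ie\|$ be the distance of $a_i$ from the line $x+\mathbb Re$. Put $\varphi(\tau):=f(x+\tau e)$ and $\mu:=e^THe$. Then

$$\varphi''(\tau)=\sum_i\frac{\omega_ih_i^2}{\|x+\tau e-a_i\|^3},\qquad\mu=\sum_i\frac{\omega_ih_i^2}{r_i^3}.\tag{4}$$

**Lemma 2.2.** *If $\tau>0$ and the segment $[x,x+\tau e]$ has distance $\beta>0$ from the anchors, then*
$$\varphi'(\tau)-\varphi'(0)\le8\mu\tau+\min\big\{2\omega(x,2\tau),\ 16\mu\tau^3/\beta^2\big\}.$$

*Proof.* By (4), the anchors with $r_i>2\tau$ contribute at most $8\mu\tau$. Every other anchor contributes at most $2\omega_i$. It also contributes at most
$$\omega_ih_i^2\int_{\mathbb R}(\beta^2+z^2)^{-3/2}dz=2\omega_ih_i^2/\beta^2,$$
where $z$ is measured from the point of the segment nearest to $a_i$. The sum of $\omega_ih_i^2$ over these anchors is at most $8\tau^3\mu$. □

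**Corollary 2.3.** *On $\mathcal L$, the smallest eigenvalue of $H$ is $\gtrsim\kappa^{-3}$.*

*Proof.* Take any unit vector $e$, with its sign chosen so that $g^Te\le0$. Choose $\tau>0$ with $\varphi(\tau)=1+1/(2\kappa)$. Then $\tau\le5/2$, $\beta\ge1/(2\kappa)$ and $\varphi'(\tau)-\varphi'(0)\ge1/(5\kappa)$. Lemma 2.2 gives $1/\kappa\lesssim\mu\kappa^2$. □

The next lemma limits the weight that can lie between two points.

**Lemma 2.4.** *Let $x\ne x'$ and $b>0$. Let $Z$ be the set of points whose distances from $x$ and from $x'$ both lie in $[4b,\|x-x'\|]$. The anchors within distance $b$ of $Z$ have total weight at most $3(g-g')^T(x-x')/\|x-x'\|$.*

*Proof.* Put $A=\|x-x'\|$. For such an anchor we may assume $3b\le r_i\le r_i'\le A+b$, so that $r_i'-r_i\le A-\frac23r_i$. By the law of cosines,
$$\tfrac12\|u_i-u_i'\|^2=\frac{A^2-(r_i'-r_i)^2}{2r_ir_i'}\ge\frac{A}{3r_i'}.$$
Now apply Proposition 2.1(c). □

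## 3 Algorithm and Complexity

We study the method of [5], with an arbitrary admissible starting point.

**Algorithm 3.1.** *(Newton's Method with Armijo Rule)*

*(S.0) Fix $\rho\in(0,1)$, $\sigma\in(0,1/2)$ and an admissible $x^0$. Let $k:=0$.*

*(S.1) Terminate if $\nabla f(x^k)=0$.*

*(S.2) Let $d^k:=-\nabla^2f(x^k)^{-1}\nabla f(x^k)$.*

*(S.3) Let $t_k$ be the largest of $1,\rho,\rho^2,\dots$ with $f(x^k+t_kd^k)\le f(x^k)+\sigma t_k\nabla f(x^k)^Td^k$.*

*(S.4) Let $x^{k+1}:=x^k+t_kd^k$, increase $k$, and return to (S.1).*

The *safeguarded method* differs only in (S.4): it takes the Weiszfeld point of $x^k$ whenever that has the smaller function value.

The *standard start* of [5] comes from [2, 12]. Choose $j$ with $f(a_j)=f_A$, and let $\bar g$ and $\bar L$ be the sums $g$ and $L$ at $a_j$ with the $j$th term omitted. If $\|\bar g\|\le\omega_j$, then $a_j$ solves (1). Otherwise, set

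$$x^0:=a_j-\frac{\|\bar g\|-\omega_j}{\bar L}\,\frac{\bar g}{\|\bar g\|},\qquad\text{so that}\qquad f_A-f(x^0)\ge\frac{(\|\bar g\|-\omega_j)^2}{2\bar L}.\tag{5}$$

The inequality follows from Proposition 2.1(b), applied to the terms $i\ne j$.

Now let $x$ be a nonoptimal iterate of either method, and let $d$ be its Newton direction. From here on, $\varphi$, $\mu$ and $h_i$ refer to $e:=d/\|d\|$. Define

$$\lambda^2:=d^THd,\qquad s:=-g^Te=\mu\|d\|=\lambda\sqrt\mu,\qquad G:=\|g+se\|,\qquad\nu:=G^2/L.$$

Thus $s$ is the rate of descent along $e$, and $G$ is the size of the gradient orthogonal to $e$. From $H\preceq LI$, the Cauchy-Schwarz inequality and $f(x)\le1$, we get

$$\nu\le\|g\|^2/L\le\lambda^2,\qquad G\le\sum_i\omega_ih_i/r_i\le\sqrt\mu.\tag{6}$$

Let $\ell>0$ solve $\varphi'(\ell)=-\sigma s$, and put
$$t:=\ell/\|d\|,\qquad p:=\lambda^2\min\{1,t\}.$$
Every stepsize up to $t$ passes the Armijo test. Hence the step from $x$ lowers $f$ by at least $\sigma\rho p$.

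Since $\varphi''\le\kappa$ on $[0,\ell]$, we have $t\ge\mu/(2\kappa)\gtrsim\kappa^{-4}$. Each line search therefore takes $O(\log(2\kappa))$ trials. Together with (6) and $\|g\|\ge\Delta/2$, this also gives

$$\kappa^{-5}\Delta^2\lesssim p\lesssim1.\tag{7}$$

We first dispose of the local phase.

**Lemma 3.2.** *Let $\varepsilon_0:=c\kappa^{-21}$ with a sufficiently small constant $c>0$. If $\Delta\le\varepsilon_0$, then the next iterate satisfies $f-f^*\le\Delta^2/(2\varepsilon_0)$.*

*Proof.* Proposition 2.1(b) gives $\|g\|^2\le2\kappa\Delta$, so $\|d\|^2\lesssim\kappa^7\Delta$ by Corollary 2.3. For small $c$, the ratio $\|d\|/r$ is so small that (4) yields $\varphi''\le2(1-\sigma)\mu$ on $[0,\|d\|]$. Hence the full step is accepted. The Hessian has the Lipschitz constant $O(\kappa^2)$ along this step, so $\|\nabla f(x+d)\|\lesssim\kappa^9\Delta$. Corollary 2.3 now gives $f(x+d)-f^*\lesssim\kappa^{21}\Delta^2$. □

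It remains to count the iterates with $\Delta>\varepsilon_0$, and only these are considered below. Call an iterate *short* if $t\le\bar t$ and *long* otherwise. Here $\bar t\le1/32$ is an absolute constant that is fixed in the next proof. A short iterate satisfies

$$p=t\lambda^2=s\ell,\qquad\mu\ell=ts,\qquad\mu\ell^2=pt,\qquad t\nu\le p.\tag{8}$$

On $[0,\ell]$, the slope $\varphi'$ rises by at least $s/2$, whereas $8\mu\ell\le s/4$. Lemma 2.2 therefore shows that

$$\omega(x,2\ell)\ge s/8,\qquad r\le2\ell,\qquad\operatorname{dist}\big([x,x+\ell e],\{a_1,\dots,a_m\}\big)\le8\sqrt t\,\ell.\tag{9}$$

The next two lemmas compare the progress $p$ of a short iterate with $\min\{\nu,\delta\}$.

**Lemma 3.3.** *Every short iterate satisfies $p\gtrsim\kappa^{-1/3}\min\{\nu,\delta\}$.*

*Proof.* We may assume $\nu>0$ and $p\le\delta/8$. Put $y:=p/\min\{\nu,\delta\}$. By (3), it suffices to show $y^3\gtrsim\delta$. From (6) and (8), we have

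$$G^2\ell^2\le pt\le p^2/\nu,\qquad L\ell^2\le p^2/\nu^2.\tag{10}$$

Case 1: $\varphi(3\ell)>\varphi(0)+\delta/2$. Choose $\tau\in(\ell,3\ell)$ with $\varphi(\tau)=\varphi(0)+\delta/2$. Let $\beta\le2\ell$ be the distance of $[x,x+\tau e]$ from the anchors. Since $\varphi'(\tau)\ge\delta/(6\ell)$ and $8\mu\tau\le s$, Lemma 2.2 gives $\beta^2\lesssim pt\ell^2/\delta$.

Every anchor value exceeds the values of $f$ on this segment by at least $\delta/2$. Proposition 2.1(d) with $b=5\ell$ thus yields $\delta/2\le\beta(s+G+10L\ell)$, where $\beta s\le2p\le\delta/4$. Squaring and using (10), we obtain

$$\delta^3\lesssim pt\big(G^2\ell^2+L^2\ell^4\big)\le\frac{p^4}{\nu^2}+\frac{p^6}{\nu^5}\le y^4\delta^2+y^6\delta.$$

As $\delta\le1$, this implies $y^3\gtrsim\delta$.

Case 2: $\varphi(3\ell)\le\varphi(0)+\delta/2$. Convexity gives $\varphi'(2\ell)-\varphi'(0)\le\delta/(2\ell)+3s\le\delta/\ell$. By (9), there are a point $z\in[x,x+\ell e]$ and an anchor $a$ with $\beta:=\|a-z\|\le8\sqrt t\,\ell$.

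Let $\mathcal I:=\{i:\|z-a_i\|<r_i/2\}$. For $i\in\mathcal I$, we have $r_i\le2\ell$, and $a_i-x$ makes an angle of at most $30^\circ$ with $e$. The slope of the $i$th term therefore rises by at least $\omega_i/2$ on $[0,2\ell]$. Hence the total weight of $\mathcal I$ is $W_{\mathcal I}\le2\delta/\ell$. Treating the indices inside and outside $\mathcal I$ separately, we get from (6) and Proposition 2.1(b) that

$$\|\nabla f(z)\|\le s+W_{\mathcal I}+2\sqrt\mu,\qquad D(a,z)\le2\beta W_{\mathcal I}+L\beta^2.$$

Consequently,

$$\delta\le f(a)-f(z)\le49\sqrt t\,\delta+2\beta\sqrt\mu+L\beta^2.$$

We fix $\bar t:=10^{-4}$, so that the first term is at most $\delta/2$. By (8) and (10),

$$\delta\lesssim\big(p^3/\nu^2\big)^{1/2}+p^3/\nu^3\le(y^3\delta)^{1/2}+y^3,$$

and again $y^3\gtrsim\delta$. □

The corresponding estimate in terms of the weights admits exceptions, but only few.

**Lemma 3.4.** *All but $O(\sqrt\chi\log\chi\,\log^2(2\kappa))$ short iterates satisfy $p\gtrsim\chi^{-1/2}\min\{\nu,\delta\}$.*

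*Proof.* By (8), we may assume $t<\chi^{-1/2}$. For an anchor $a=a_l$ with $r_l\le3r$, put $v_i:=a-a_i$ and

$$E:=(x-a)^TH(x-a)=\sum_i\omega_i\|P_iv_i\|^2/r_i.$$

Equation (4) gives $h_l^2\le27\chi\mu r^3$. Since $L\le1/r$, it follows that $\sqrt E\le3r\sqrt\mu+\sqrt L\,h_l\lesssim r\sqrt{\chi\mu}$. With (8), (9) and $g=-Hd$, we obtain

$$E\lesssim\sqrt\chi\,p,\qquad|g^T(x-a)|\le\lambda\sqrt E\lesssim\sqrt\chi\,p.\tag{11}$$

*Step 1: the exceptions.* Let $a=a_l$ be an anchor nearest to $x$, so that $u_i^Tv_i\ge r_i-r\ge0$. If $r_i>2r$, then $\|v_i\|-u_i^Tv_i\le\|P_iv_i\|^2/r_i$. If $r_i\le2r$, then
$$\|v_i\|-u_i^Tv_i\le\|P_iv_i\|\le h_i+h_l\lesssim\sqrt{\chi\mu r^3}.$$
Hence (2) and (11) give

$$\delta\le g^T(a-x)+D(a,x)\lesssim\sqrt\chi\,p+\omega(x,2r)\sqrt{\chi\mu r^3}.$$

Let $K$ be a large absolute constant, to be chosen in Step 2. Suppose that $\omega(x,2r)\le K\|g\|$. Since $\|g\|\le\lambda/\sqrt r$, the last term is then at most $K\sqrt\chi\,sr\le2K\sqrt\chi\,p$, and the asserted estimate holds.

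We divide the remaining iterates into dyadic classes with respect to $r$, $\omega(x,2r)$ and $p$. By (3) and (7), there are $O(\log\chi\,\log^2(2\kappa))$ classes. Fix one, with lower endpoints $r_0,w_0,p_0$. All its members satisfy $\|g\|\le2w_0/K$. We show that it has $O(\sqrt\chi)$ members.

*Step 2: a covering.* Suppose that the class contains 164 points with pairwise distances above $r_0/2$. Any two of them satisfy

$$(g-g')^T(x-x')\le(4w_0/K)\|x-x'\|.\tag{12}$$

Apply Lemma 2.4 with $b=4r_0$ to a pair at maximal distance. If $K>12$, it shows that each of the 164 points lies within $16r_0$ of a member of this pair. So 82 of them lie within $16r_0$ of one member $z$.

By (12) and Proposition 2.1(c), any two of these satisfy $\sum_i\omega_i\|u_i-u_i'\|^2\le8w_0/K$. Sum over all pairs and use $\omega(z,4r_0)\ge w_0$. For large $K$, we find an anchor $a_i$ within $4r_0$ of $z$ such that $\|u_i-u_i'\|\le1/80$ for all pairs. The 82 distances to $a_i$ are at most $20r_0$, so they must differ pairwise by more than $r_0/4$. This is impossible.

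The class is therefore covered by at most 163 balls of radius $r_0/2$ whose centers belong to the class.

*Step 3: the values of $f$ in one ball.* Let $x,x'$ be members with $\|x-x'\|\le r_0/2$. Put $F:=|f(x)-f(x')|$ and $\Gamma:=\sum_i\omega_ir_i\|u_i-u_i'\|^2$. Let $a$ be an anchor nearest to $x$. Then (11) holds for $a$ at both points. We have the identity

$$f(x)-f(x')=g^T(x-a)-g'^T(x'-a)+\sum_i\omega_i(u_i-u_i')^Tv_i.$$

Since $u_i^Tu_i'\ge0$ and $(1+u_i^Tu_i')(u_i-u_i')=P_i'u_i-P_iu_i'$, we also have
$$|(u_i-u_i')^Tv_i|\le\|u_i-u_i'\|\big(\|P_iv_i\|+\|P_i'v_i\|\big).$$
As $r_i/2\le r_i'\le2r_i$, the Cauchy-Schwarz inequality gives

$$F\lesssim\sqrt\chi\,p_0+\sqrt{\Gamma E}+\sqrt{\Gamma E'}.\tag{13}$$

Proposition 2.1(b),(c) show that $(x'-x)^TH(x'-x)\lesssim\Gamma$. Therefore $\Gamma\lesssim D(x',x)\lesssim F+\lambda\sqrt\Gamma$, which implies $\Gamma\lesssim F+\lambda^2$. By symmetry, $\Gamma\lesssim F+\lambda'^2$ as well. Inserting these two bounds and (11) into (13), we get
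$$F\lesssim\sqrt\chi\,p_0+(F\sqrt\chi\,p_0)^{1/2},$$
so that $F\lesssim\sqrt\chi\,p_0$. The step from each member lowers $f$ by at least $\sigma\rho p_0$. Hence each ball contains $O(\sqrt\chi)$ members. □

Neither $\nu$ nor $\lambda^2$ need be comparable to the error $\Delta$. To deal with this, we attach a value scale $\eta$ and a length scale $b$ to the iterates.

**Lemma 3.5.** *Let $x$ be long, or short with $\nu\le\delta/3$. Put $\eta:=\lambda^2$ in the first case and $\eta:=\max\{p,\nu\}$ in the second. Then there is $b\ge r$ such that*

$$g^T(x-y)+f(x)-f(y)\le32\eta\big(1+\|x-y\|/b\big)\qquad\forall y\in\mathbb R^n.\tag{14}$$

*Moreover, $\omega(x,b)\ge\eta r/b^2$ if $x$ is long, and $\omega(x,b)\ge\eta/(4b)$ if $x$ is short.*

*Proof.* The inequality $b\ge r$ will follow from $\omega(x,b)>0$.

Case 1: $x$ is long. Put $\theta_i:=\|P_id\|/r_i$ and $z_i:=u_i+2P_id/r_i$. Then
$$\sum_i\omega_iz_i=-g,\qquad\sum_i\omega_ir_i\theta_i^2=\lambda^2,\qquad0\le\|z_i\|-1\le2\min\{\theta_i,\theta_i^2\}.$$
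With $S:=\sum_i\omega_i(\|z_i\|-1)>0$, we obtain

$$f(x)+g^T(x-y)=\sum_i\omega_iz_i^T(y-a_i)\le f(y)+2\lambda^2+S\|x-y\|.$$

This proves (14) for $b:=4\lambda^2/S$. The anchors with $r_i>b$ contribute at most $2\lambda^2/b=S/2$ to $S$. Hence
$$S/2\le2\sum_{r_i\le b}\omega_i\theta_i\le2\lambda\sqrt{\omega(x,b)/r},$$
which is the asserted bound on the weight.

Case 2: $x$ is short. Choose $R\in\{r_1,\dots,r_m\}$ such that the sums of $\omega_i/r_i$ over $r_i\le R$ and over $r_i\ge R$ are both at least $L/2$. Let $v:=y-x$, and let $v_\perp$ be its component orthogonal to $e$. Then $\|v_\perp\|\le\|P_iv\|+\|v\|h_i/r_i$. Square this, multiply by $\omega_i/r_i$, and sum over $r_i\ge R$. By Proposition 2.1(b),

$$L\|v_\perp\|^2\le8\big(1+\|v\|/R\big)D(y,x)+4\mu\|v\|^2.$$

Since $G^2=\nu L$ and $\nu\mu\le s^2$, it follows that

$$g^T(x-y)\le s\|v\|+G\|v_\perp\|\le3s\|v\|+4\nu\big(1+\|v\|/R\big)+\tfrac12D(y,x).$$

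Rearranging proves (14) for $b:=4\eta/S$, where now $S:=s+\nu/R$.

If $s\ge\nu/R$, then $b\ge2\ell$, and (9) gives $\omega(x,b)\ge S/16=\eta/(4b)$. Otherwise $b\ge R$. Proposition 2.1(b) at a nearest anchor then yields
$$3\nu\le\delta\le(s+G)r+Lr^2/2\le\tfrac32\nu+Lr^2.$$
Therefore $\omega(x,b)\ge Lr/2\ge3\nu/(4R)\ge S/16$. □

Only few iterates at well separated levels can share the same two scales.

**Lemma 3.6.** *Let $x_1,\dots,x_q$ be iterates as in Lemma 3.5, whose two scales lie in $[\eta,2\eta)$ and $[b,2b)$. Suppose that $f(x_j)-f(x_{j+1})\ge288\eta$ for all $j<q$. If they are all short, then $q\lesssim1$. If they are all long, then $q\lesssim\min\{m,\kappa^{1/3},\chi^{1/4}\}$.*

*Proof.* We may assume that $q$ is large. By convexity, the left side of (14) is at least $2(f(x)-f(y))$. Hence $\|x_j-x_l\|\ge8|j-l|b$. The balls of radius $2b$ about the $x_j$ are thus disjoint, and $b\lesssim1/q$ because $\mathcal L$ has diameter at most 2. Each ball contains an anchor, so $q\le m$.

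Let $x,x'$ be two of the points at maximal distance. Adding (14) for both of them gives $(g-g')^T(x-x')\lesssim\eta\|x-x'\|/b$. By Lemma 2.4,

$$\sum_{x_j\ne x,x'}\omega(x_j,2b)\lesssim\eta/b.\tag{15}$$

For short iterates, each term is at least $\eta/(8b)$, and so $q\lesssim1$.

For long iterates, (15) provides an index $j\ge q/2$ with $w:=\omega(x_j,2b)\lesssim\eta/(bq)$. At $x_j$, Lemma 3.5 gives $r\lesssim b/q$, and clearly $L\le w/r+1/(2b)$. Proposition 2.1(b) and (6) now show that

$$288(q/2-1)\eta\le\delta\le\|g\|r+Lr^2/2\le\lambda^2/2+Lr^2\lesssim\eta+b/q^2.$$

For large $q$, this forces $\delta\lesssim b/q^2$ and $\eta\lesssim b/q^3$. Therefore $1/\kappa\le\delta\lesssim q^{-3}$ and $1/\chi\le w\lesssim q^{-4}$. □

We can now prove the main upper bounds.

**Theorem 3.7.** *Let $x^0$ be admissible and $0<\varepsilon\le1/4$. Algorithm 3.1 reaches $f(x^k)\le(1+\varepsilon)f^*$ after*

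$$O\Big(\min\big\{\kappa^{1/3},\sqrt\chi\log\chi\big\}\log^2(2\kappa)+\log\log(1/\varepsilon)\Big)$$

*iterations. The safeguarded method does so after*

$$O\Big(\min\big\{m,\chi^{1/4}\big\}\log^2(2\kappa)+\log\log(1/\varepsilon)\Big)$$

*iterations. The constants depend only on $\sigma$ and $\rho$.*

*Proof.* By Lemma 3.2, $O(\log\log(1/\varepsilon))$ steps suffice once $\Delta\le\varepsilon_0$. We count the earlier iterates.

For Algorithm 3.1, take either $\Theta=\kappa^{1/3}$ or $\Theta=\sqrt\chi$. In the latter case, set aside the exceptions of Lemma 3.4, whose number is within the asserted bound. For the safeguarded method, take $\Theta=1$. By Lemma 3.3, Lemma 3.4 or Proposition 2.1(b), respectively, the step from each remaining short iterate lowers $f$ by

$$\gtrsim\max\big\{p,\ \min\{\nu,\delta\}/\Theta\big\}.$$

A short iterate with $\nu>\delta/3$ thus multiplies $\delta$ by at least $1+c/\Theta$, with a constant $c>0$. By (3), there are $O(\Theta\log(2\kappa))$ such iterates.

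Lemma 3.5 applies to all the others. Their steps lower $f$ by $\gtrsim\eta/\Theta$ if they are short, and by $\gtrsim\eta$ if they are long. Taking a minimizer for $y$ in (14) gives $\Delta\lesssim\eta(1+1/b)$. An iterate with $b\ge1$ therefore multiplies $\Delta$ by at most $1-c/\Theta$. This, too, happens $O(\Theta\log(2\kappa))$ times.

The rest satisfy $1/\kappa\le b<1$ and $\varepsilon_0/\kappa\lesssim\eta\lesssim1$. They form $O(\log^2(2\kappa))$ dyadic classes with respect to $\eta$ and $b$. Within a class, select every $\lceil C\Theta\rceil$-th short member, where $C$ is a large constant. Lemma 3.6 applies to the selected points, so there are $O(\Theta)$ short members. Selecting every $\lceil C\rceil$-th long member shows likewise that there are $O(\min\{m,\kappa^{1/3},\chi^{1/4}\})$ long ones. Adding up the counts proves both bounds. □

For the standard start, $\kappa$ can be eliminated. Let $\Phi$ be the ratio of the largest distance $d_{\max}$ to the smallest distance $d_{\min}$ between two anchors.

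**Corollary 3.8.** *Suppose that no anchor solves (1), that $x^0$ is given by (5), and that $0<\varepsilon\le1/4$. For equal weights, Algorithm 3.1 reaches relative error $\varepsilon$ in $O(\sqrt m\log m\,\log^2(\Phi/\varepsilon))$ iterations. The safeguarded method needs $O(m^{1/4}\log^2(\Phi/\varepsilon))$ iterations for equal weights, and $O(m\log^2(\Phi/\varepsilon))$ for arbitrary weights.*

*Proof.* We may assume $f(x^0)>(1+\varepsilon)f^*$. At $a_j$ there is a subgradient of norm $\gamma:=\|\bar g\|-\omega_j$. By Proposition 2.1(a), a minimizer lies within $3f^*/W$ of $a_j$. Hence $\gamma\ge\varepsilon W/3$. Since $\bar L\le W/d_{\min}$ and $f(x^0)\le Wd_{\max}$, we get $\kappa\le18\Phi/\varepsilon^2$ from (5). Now apply Theorem 3.7. □

For rational anchors, $\log\Phi$ is polynomial in the input length, so these iteration bounds are polynomial.

## 4 Worst-Case Examples

In the following instances, the iterates jump back and forth past one light anchor, and the line search keeps cutting the useful part of the step. This oscillation is stable, so it occurs for data with few digits.

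**Theorem 4.1.** *For all $\rho\in(0,1)$ and $\sigma\in(0,1/2)$, there is $c>0$ such that Algorithm 3.1 behaves as follows on suitable planar instances.*

*(a) There are instances with five anchors, the standard start and arbitrarily large $\kappa$ such that $f(x^k)>(1+1/\kappa)f^*$ for all $k\le c\kappa^{1/3}$.*

*(b) There are rational instances with six anchors, the standard start and arbitrarily large binary length $N$ such that $f(x^k)>1.03f^*$ for all $k\le2^{cN}$.*

*(c) There are instances with equal weights, arbitrarily large $m$ and an admissible start with $\kappa=O(m)$ such that $f(x^k)>(1+c/m)f^*$ for all $k\le cm^{1/3}$.*

*Proof.* Choose a rational $B>0$ such that $\vartheta:=6/(5B^2)$ satisfies

$$\sigma<(1-\sigma)\vartheta<\min\{1-\sigma,\ \sigma+1-\rho\}.\tag{16}$$

Then $B>1$. Put
$$M(X):=1+4B/|X|^3,\qquad X_0:=(20B)^{1/3},\qquad T_0:=2X_0B\vartheta,$$
so that $M(X_0)=6/5$.

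*The instances.* We use two families with a parameter $\xi\to0$. Each comes with its own local coordinates $(X,Y)$.

| | Family I | Family II |
|---|---|---|
| scale $\zeta$ | $\xi^2$ | $\xi$ |
| point with coordinates $(X,Y)$ | $(\zeta X,\ \xi^3(1+Y))$ | $(\zeta X,\ \xi^3Y)$ |
| heavy anchors (Cartesian) | $(\pm1,0)$ | $(-1,0),\ (\xi^{-6},0),\ (0,-\xi^{-6})$ |
| weight of each heavy anchor | $1/2$ | $1$ |
| twin gap | $\xi^{10}$ | $\xi^{13}$ |

Both families have a light anchor of weight $B\zeta^3$ at $(X,Y)=(0,2)$, and two twin anchors of weight $3\xi^{10}$ each. The lower twin is at $(X,Y)=(X_0+O(\xi),1/3)$. The other lies vertically above it, at the Euclidean distance given in the table. The twins serve only to position the standard start.

We let $\xi$ run through a sequence for which $(T_0+o(1))\xi^6/\zeta^2$ is a power of $\rho$. This can be done with rational data of binary length $O(\log(1/\xi))$.

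*The start.* In Family I, the values of $f$ at the heavy, light and twin anchors are $1+(v+o(1))\xi^6$ with $v=B$, $9/2$ and $8/9$, respectively. In Family II, the values at $(-1,0)$, the light anchor and the twins are $2\xi^{-6}+1+(v+o(1))\xi^3$ with $v=B$, $2$ and $1/3$. The two remote anchors have the value $(1+\sqrt2+o(1))\xi^{-6}$.

The twins have equal weights, and the sum of the other terms increases from the lower twin to the upper one. So the lower twin is the best anchor in both families. There we have

$$\text{I: }\ \bar g=\big(O(\xi^6),(\tfrac43+o(1))\xi^3\big),\quad\bar L=4+o(1);$$
$$\text{II: }\ \bar g=\big(O(\xi^3),1+o(1)\big),\quad\bar L=(3+o(1))\xi^{-3}.$$

In both cases, (5) yields a start with coordinates $(X_0+o(1),o(1))$.

*One step.* Let $X_0/2\le|X|\le2X_0$ and $|Y|\le1/10$. We write $\approx$ for equality up to $O(|Y|)+o(1)$, uniformly on this region. Put $J:=\operatorname{diag}(\xi^{-3},1)$. The formulas for $g$ and $H$ give the following contributions, up to errors of this size.

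| anchors | to $(\xi/\zeta)^3Jg$ | to $JHJ$ |
|---|---|---|
| heavy | $(0,1)$ | $I$ |
| light | $(B\operatorname{sgn}X,\ 0)$ | $\operatorname{diag}(4B/\lvert X\rvert^3,\ 0)$ |
| twins | $0$ | $0$ |

The last row holds because the twins are at distance at least $\xi^3/5$, so that they add only $O(\xi^7)$ to $H$. Solving the Newton equation, we find that the stepsize $T\xi^6/\zeta^2$, with $T$ bounded, leads to the point $x^+$ with

$$X^+\approx X-\frac{TB\operatorname{sgn}X}{M(X)},\qquad\frac{Y^+-Y}{\zeta}\approx-T.\tag{17}$$

The gradient formula for the heavy anchors holds along the whole step. The light term equals $B\zeta^4(|X|+o(1))$ for all bounded $X$, and the twin terms change by $o(\zeta^4)$. Therefore
$$\zeta^{-4}\big(f(x^+)-f(x)-\sigma g^T(x^+-x)\big)\approx\psi(|X|,T),$$
where, for $X>0$,

$$\psi(X,T):=B\Big(\Big|X-\frac{TB}{M(X)}\Big|-X\Big)-T+\sigma T\Big(\frac{B^2}{M(X)}+1\Big).$$

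By (16),

$$\psi(X_0,T_0)=2X_0B\big(\sigma-(1-\sigma)\vartheta\big)<0,$$
$$\psi(X_0,T_0/\rho)=\frac{2X_0B}{\rho}\big(1-\rho+\sigma-(1-\sigma)\vartheta\big)>0.$$

*The oscillation.* Fix a small $\gamma>0$, and suppose that $\big||X|-X_0\big|\le\gamma$ and $|Y|\le\gamma^2$. For small $\xi$, the Armijo test accepts the power of $\rho$ with $T=T_0+o(1)$ and rejects the preceding one. By convexity, it also rejects all larger stepsizes.

According to (17), $X$ then changes its sign, and $|X^+|\approx Q(|X|)$ with $Q(X):=T_0B/M(X)-X$. A direct calculation gives
$$Q(X_0)=X_0,\qquad Q'(X_0)=0.$$
Hence $\big||X^+|-X_0\big|\le O(\gamma^2)+o(1)\le\gamma$. Since $Y$ changes by only $O(\zeta)$ per step, the iterates stay in this region for $\gtrsim1/\zeta$ steps.

*Conclusion.* In Family I, we have $1/\kappa=(7/18+o(1))\xi^6$ and $f^*\le f(0)=1+o(\xi^6)$. Throughout the $\gtrsim\xi^{-2}$ steps of the oscillation, $f(x^k)\ge1+0.4\xi^6$. This proves (a).

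In Family II, $f(x^k)\ge2\xi^{-6}$ holds for $\gtrsim1/\xi$ steps. On the other hand, the value of $f$ at $\xi^{-6}(1/5,-1/5)$ is below $1.94\xi^{-6}$. This proves (b).

For (c), delete the twins from Family I and start at $(X,Y)=(X_0,0)$, which is admissible with $\kappa=O(\xi^{-6})$. Let $l:=\lfloor1/(2B\xi^6)\rfloor$, and change the light weight to $1/(2l)$. The analysis of the oscillation is unaffected. Now split each heavy anchor into $l$ distinct, sufficiently close anchors of weight $1/(2l)$. All the finitely many Armijo tests involved are decided by strict inequalities, so the oscillation persists by continuity. The number of anchors is $m=2l+1$, which is of order $\xi^{-6}$. □

Taking $\varepsilon=1/\kappa$ in part (a) shows that the bound in terms of $\kappa$ in Theorem 3.7 is optimal up to the factor $\log^2(2\kappa)$. Part (b) shows that Algorithm 3.1 has no iteration bound that depends on $m$, $n$ and $\varepsilon$ alone. On the same instances, the safeguarded method reaches any fixed accuracy in $O(N^2)$ iterations by Corollary 3.8.

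## 5 Final Remarks

With the standard start, the unmodified Newton method needs only polynomially many iterations for the geometric median, but it can need exponentially many for the weighted problem. In terms of the initial margin, its worst-case exponent is exactly $1/3$. These results count iterations in exact arithmetic, and they do not improve the running time of the specialized algorithm in [4].

For equal weights and arbitrary admissible starts, the exponent of $m$ lies between $1/3$ and $1/2$, and we have not determined it. We also do not know whether the logarithmic factors in Theorem 3.7 are needed, or whether its bounds hold for the nonmonotone line search of [6] that was used in the experiments of [5].
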